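# Pseudomonotone vector equilibrium problems with a moving cone: intractability with ten criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving pseudomonotone vector variational inequalities with a moving ordering cone, a basic case of the generalized vector equilibrium problems of Fu and Wan. For every even $N\ge 6$ we construct an explicit Lipschitz moving cone in $\mathbb R^{10}$, defined on the cube $[0,1]^N$ and within $O(1/N)$ of the Lorentz cone. For this cone and 1-Lipschitz pseudomonotone operators, reaching a suitable inverse polynomial accuracy takes $2^{\Omega(N)}$ operator evaluations in the worst case, and is PPAD-hard. For the same cone, monotone Lipschitz operators that can be evaluated in polynomial time admit a polynomial-time algorithm.

**Key Words:** Vector equilibrium problem, moving cone, pseudomonotonicity, oracle complexity, PPAD

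## 1 Introduction

Let $K\subset\mathbb R^N$ be compact and convex, and let $F:K\to\mathbb R^N$ be Lipschitz. The scalar variational inequality asks for $y\in K$ with
$$\langle F(y),x-y\rangle\ge0\quad\text{for all }x\in K.$$
In general, an approximate solution requires exponentially many evaluations [5] and is PPAD-hard to find [9, 10]; see [2, 6] for recent results. Pseudomonotonicity removes this difficulty. The extragradient method then needs a number of steps polynomial in $1/\varepsilon$ [3], and there is even an algorithm polynomial in $N$ and $\log(1/\varepsilon)$ [1].

Fu and Wan [4] treat three generalized vector equilibrium problems (GVEP), defined by a trifunction $f$, a set-valued mapping $T$ and a moving cone $C$. Take a single-valued $T:K\to L(\mathbb R^N,\mathbb R^m)$ and $f(x,y,t)=t(y-x)$. Their first and third problems then coincide, and we are left with the following two.

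(GVEP 1) Find $y\in K$ such that $T(y)(y-x)\notin\operatorname{int}C(y)$ for all $x\in K$.

(GVEP 2) Find $y\in K$ such that $T(x)(y-x)\notin\operatorname{int}C(y)$ for all $x\in K$.

These are vector variational inequalities of the kind studied by Konnov and Yao [7]. We call $m$ the number of criteria. A lower bound for this case is also a lower bound for the general problems.

Two kinds of pseudomonotonicity are used in [4] to prove existence.

(1) For some nonzero functional $s$ that is nonnegative on every $C(y)$, the scalar operator $s\circ T$ is pseudomonotone [4, Theorem 4].

(2) The operator $T$ is pseudomonotone with respect to the moving cone itself [4, Theorem 3 and Corollary 4].

Under (1), the scalar algorithms apply. We ask whether (2) also leads to an efficient method.

If $m$ may grow with $N$, a moving cone can encode any fixed point problem. Given $g:K\to K$, take $T(x)d=(\langle x,d\rangle,d)$, and let $C(y)$ be the half-space with inner normal $(1,-g(y))$. The solutions are the fixed points of $g$. This device uses $N+1$ criteria and puts all the difficulty into the cone. The substantial question concerns a fixed number of criteria and a cone that is known in advance.

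We answer this question negatively. Theorem 2 gives an exponential lower bound and PPAD-hardness with ten criteria, at inverse polynomial accuracy. The moving cone depends only on the dimension, is pointed, and stays close to the Lorentz cone. For this same cone, both hypothesis (1) and monotonicity give polynomial algorithms (Theorem 3). Thus monotonicity and pseudomonotonicity, which are both tractable for scalar problems, are separated for vector problems with a moving cone. The hardness results cited above concern operators without a pseudomonotonicity assumption.

The proof rests on two constructions. First, a small moving enlargement of the Lorentz cone makes pseudomonotonicity automatic for pairs of points that are told apart by six prescribed real functions. Six functions with polynomial Lipschitz constants can separate only polynomially many regions, whereas a hard fixed point problem has exponentially many. The second construction handles the remaining pairs. It uses an auxiliary variable that displays the name of a region one bit at a time.

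## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the maximum norm. Put $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$. Points of $\mathbb R^m$ are written $z=(z_0,\bar z)$, and $e=(1,0,\dots,0)$. For $0\le\eta<1$ let
$$\mathcal L(\eta)=\{z:z_0\ge(1-\eta)|\bar z|\}.$$
Thus $\mathcal L(0)$ is the Lorentz cone.

From now on, all moving cones have closed convex values with $\mathcal L(0)\subset C(y)\subset\mathcal L(\eta)$ for some $\eta<1$. Such cones are pointed and contain $e$ in their interior. Set
$$B(y)=\{s\in C(y)^*:s_0=1\},\qquad \sigma_y(z)=\max_{s\in B(y)}\langle s,z\rangle,$$
where $C(y)^*$ is the positive dual cone. The set $B(y)$ is compact and convex, it contains $e$, and its elements have norm at most $\sqrt2$. By separation,
$$-z\notin\operatorname{int}C(y)\iff\sigma_y(z)\ge0. \tag{1}$$

**Definition 1.**

(i) $C$ is *$L$-Lipschitz* if $B$ is $L$-Lipschitz for the Hausdorff distance.

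(ii) $T$ is *$C_y$-pseudomonotone* [4] if, for all $x,y\in K$,
$$T(y)(y-x)\notin\operatorname{int}C(y)\ \Longrightarrow\ T(x)(y-x)\notin\operatorname{int}C(y).$$

(iii) $T$ is *$C_y$-monotone* if $(T(x)-T(y))(x-y)\in C(y)$ for all $x,y\in K$.

(iv) $y\in K$ is an *$\varepsilon$-solution* of (GVEP 1) if $T(y)(y-x)-\varepsilon e\notin\operatorname{int}C(y)$ for all $x\in K$. Equivalently,
$$\sigma_y(T(y)(x-y))\ge-\varepsilon\quad\text{for all }x\in K.$$
For (GVEP 2), replace $T(y)$ by $T(x)$.

If $C$ is Lipschitz, then (1) shows that $y\mapsto\mathbb R^m\setminus\operatorname{int}C(y)$ has closed graph. So a continuous $C_y$-pseudomonotone operator on a compact convex set satisfies all the hypotheses of [4, Corollary 4], and an exact solution exists.

The following result is used only in Section 4.

**Theorem 1** ([1, Theorem 1.5]). *Let $F:[0,1]^N\to\mathbb R^N$ be bounded by $L$, $L$-Lipschitz, and computable in polynomial time at rational points. Suppose that some $y^*\in[0,1]^N$ satisfies $\langle F(x),x-y^*\rangle\ge0$ for all $x$. Then a point $y$ with $\langle F(y),x-y\rangle\ge-\varepsilon$ for all $x$ can be found in time polynomial in $N$, $\log L$ and $\log(1/\varepsilon)$.*

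For $n\ge2$ put
$$V=\{u\in\{-1,1\}^n:u_1=1\},\qquad Y=\{au:0\le a\le1,\ u\in V\},$$
and fix $o\in V$. The set $Y$ is a star with $2^{n-1}$ rays, and
$$\|au-a'u'\|=a+a'\qquad(u\ne u',\ a,a'\ge0). \tag{2}$$

**Definition 2.** An instance of END-OF-A-LINE is a loopless directed graph on $V$ in which all in-degrees and out-degrees are at most one, and $o$ has a successor but no predecessor. A solution is a vertex other than $o$ with exactly one incident edge. A *query* asks for the successor or the predecessor of a vertex.

When the queries are answered by given Boolean circuits, this problem is PPAD-complete [9]. The next bound is standard.

**Lemma 1.** *A randomized algorithm that solves every instance with probability at least $1/2$, using at most $q$ queries, has $q\ge|V|/3-1$.*

*Proof.* Choose uniformly a directed path that starts at $o$ and visits all of $V$. By averaging, we may take the algorithm to be deterministic. Count its output as one more successor query, and discard queries whose answers are already known.

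Suppose that $i$ queries have been made and none has revealed the last vertex. The known edges form $|V|-i$ disjoint paths, one of which starts at $o$. All orders of the other paths are equally likely. So the next query reveals the last vertex with probability at most $1/(|V|-i-1)$. For $q+1<|V|$, the success probability is therefore at most $(q+1)/(|V|-q-1)$. □

The next lemma adapts the path construction of Hirsch, Papadimitriou and Vavasis [5]. Related constructions appear in [10], and Lipschitz maps that shift along a curve appear in [8]. We need a version whose values lie in $Y\times Y$.

**Lemma 2.** *Every instance of END-OF-A-LINE determines a map $h:\mathbb R^n\times\mathbb R^n\to Y\times Y$ with the following properties.*

(i) *$h$ is Lipschitz for $\|\cdot\|$, with an absolute constant.*

(ii) *A value of $h$ costs a bounded number of queries. At a rational point it is computed exactly in polynomial time.*

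(iii) *From any $z$ with $\|h(z)-z\|\le1/200$, a solution of the instance is obtained at the same cost.*

*Proof.* Let $\Gamma$ be the union of the following directed segments:

- the *first segment*, from $0$ to $(o,0)$;
- the segment from $(u,0)$ to $(0,u)$, for every non-isolated vertex $u$;
- the segment from $(0,v)$ to $(u,0)$, for every edge $v\to u$.

They form paths and cycles, and each cycle has at least four segments. Every endpoint of a path, other than $0$, names a solution. Parametrize each path or cycle by a map $\gamma$ that sends unit intervals $[j,j+1]$ affinely onto consecutive segments. Paths start at parameter $0$. Extend $\gamma$ periodically for a cycle, and constantly beyond the ends for a path.

We first prove a separation property.

(S) *If points of two different segments are at distance at most $1/10$, then the segments share an endpoint, and both points are within $1/5$ of it.*

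Every segment but the first consists of the points $(au,(1-a)v)$, $0\le a\le1$, and is determined by the pair $(u,v)$. Compare $(au,(1-a)v)$ with $(a'u',(1-a')v')$. By (2), $u\ne u'$ forces $a+a'\le1/10$, and $v\ne v'$ forces $2-a-a'\le1/10$. Exactly one of these cases occurs, which gives (S). For a point $(ao,0)$ of the first segment we obtain, in turn, $a'\ge9/10$, $u'=o$ and $a\ge4/5$. This proves (S).

Every segment has length one in the maximum norm. Hence points of $\Gamma$ at distance at most $1/10$ are at parameter distance at most $2/5$ along $\Gamma$.

Let $\rho(z)$ be the distance from $z$ to $\Gamma$ in the maximum norm. If $\rho(z)\le1/20$, choose a segment $\gamma([j,j+1])$ within $1/20$ of $z$. Exactly one of the two blocks of $\gamma(j+1)$ is nonzero. Let $s(z)$ be the first coordinate of that block of $z$, so that $s(\gamma(j+a))=a$. Put
$$t(z)=j+[2s(z)-\tfrac12].$$
If two segments qualify, (S) places $z$ within $1/4$ of their common endpoint, and both choices give the parameter of that endpoint. So $t(z)$ is well defined, modulo the period in the case of a cycle. If $\gamma(t_0)$ is a point of the chosen segment within $1/20$ of $z$, with $t_0\in[j,j+1]$, then
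$$|t(z)-t_0|\le\tfrac14+\tfrac1{10}. \tag{3}$$

Define $\lambda=[2-100\rho(z)]$ and $\nu=2[2-200\rho(z)]-1$, and set
$$h(z)=\lambda\,\gamma(t(z)+\nu)\ \text{ if }\rho(z)\le\tfrac1{20},\qquad h(z)=0\ \text{ otherwise}.$$
The values lie in $Y\times Y$. Near a point with $\rho<1/20$ one segment can be used throughout, and $h$ vanishes where $\rho\ge1/50$. Thus $h$ is locally Lipschitz with an absolute constant, which gives (i).

A segment within $1/20$ of $z=(z^1,z^2)$ is either the first segment or has $(\operatorname{sign}z^1,0)$ or $(0,\operatorname{sign}z^2)$ as an endpoint. A bounded number of queries finds these segments and their neighbours. The distance to a segment is the value of a linear program in two variables. This gives (ii).

For (iii), let $\|h(z)-z\|\le1/200$, and let $\gamma(t_0)$ be a nearest point of $\Gamma$.

Suppose first that $h(z)\in\Gamma$. Then $\rho(z)\le1/200$, so $h(z)=\gamma(t(z)+1)$, and this point is within $1/100$ of $\gamma(t_0)$. By (3), $t(z)+1-t_0\in[0.65,1.35]$. This contradicts (S) unless $t(z)+1$ lies beyond the end of a path. That end names a solution.

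Suppose next that $h(z)\notin\Gamma$. Then $h(z)\ne0$ and $0<\lambda<1$. Hence $1/100<\rho(z)<1/50$ and $\nu=-1$. The point $\gamma(t_0)$ is not on the first segment, since that would give $t(z)\le1$ and $h(z)=0$.

The functional $z^1_1+z^2_1$ is at most one on $\Gamma$, and equals one at $\gamma(t_0)$. Since $\|h(z)-\gamma(t_0)\|\le1/40$, it follows that $\lambda\ge19/20$. Therefore
$$\|\gamma(t(z)-1)-\gamma(t_0)\|\le\tfrac1{20}+\tfrac1{40}<\tfrac1{10}.$$
As before, $t(z)-1$ must lie before the start of a path. This start is not $0$, because $h(z)\ne0$. So it names a solution. □

We now describe the moving cones. We use the classical identification, through stereographic projection, of the Lorentz cone with a cone of nonnegative quadratics. For $\xi\in\mathbb R^k$ and $z\in\mathbb R^{k+2}$ put
$$\omega(\xi)=\frac{(2\xi,\,1-|\xi|^2)}{1+|\xi|^2},\qquad Q_z(\xi)=(1+|\xi|^2)\big(z_0+\langle\bar z,\omega(\xi)\rangle\big).$$
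The map $\omega$ is 2-Lipschitz. With $\omega(\infty)=(0,-1)$, it covers the unit sphere of $\mathbb R^{k+1}$. The map $z\mapsto Q_z$ is a linear isomorphism onto the span of $1,\xi_1,\dots,\xi_k,|\xi|^2$.

**Lemma 3.** *Let $F:K\to\mathbb R^N$, $G:K\to L(\mathbb R^N,\mathbb R^k)$ and $\psi:K\to\mathbb R^k$ be given. Let $0<\alpha<1/2$ satisfy $\alpha|\psi|\le1$ on $K$. Define $C(y)\subset\mathbb R^{k+2}$ and $T(x)\in L(\mathbb R^N,\mathbb R^{k+2})$ by*
$$C(y)=\{z:Q_z(\xi)\ge0\text{ whenever }|\xi-\alpha\psi(y)|\ge\alpha\},$$
$$Q_{T(x)d}(\xi)=\langle F(x),d\rangle\,|\xi-\alpha\psi(x)|^2+\alpha\langle G(x)d,\ \xi-\alpha\psi(x)\rangle.$$
*Write $E(x,d)=\langle F(x),d\rangle+|G(x)d|$. Then the following hold.*

(i) *$\mathcal L(0)\subset C(y)\subset\mathcal L(2\alpha)$. If $\psi$ is $L$-Lipschitz, then $C$ is $2\alpha L$-Lipschitz.*

(ii) *$T$ is $C_y$-pseudomonotone provided that, for all $x,y\in K$ with $|\psi(x)-\psi(y)|<1$ and for $d=x-y$,*
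$$E(y,d)\ge0\ \Longrightarrow\ E(x,d)+\langle\psi(x)-\psi(y),G(x)d\rangle\ge0. \tag{4}$$

(iii) *Every $\varepsilon$-solution $y$ of (GVEP 1) satisfies $E(y,x-y)\ge-5\varepsilon/\alpha^2$ for all $x\in K$.*

*Proof.* Let $\Omega(y)=\{\xi:|\xi-\alpha\psi(y)|\ge\alpha\}\cup\{\infty\}$. By the bipolar theorem, $B(y)$ is the convex hull of the compact set $\{1\}\times\omega(\Omega(y))$. Hence
$$\sigma_y(z)=\max_{\xi\in\Omega(y)}\frac{Q_z(\xi)}{1+|\xi|^2}, \tag{5}$$
where the value at $\infty$ is the limit.

(i) Clearly $\mathcal L(0)\subset C(y)$. Every unit vector is within $2\alpha$ of $\omega(\Omega(y))$. Applying this to $-\bar z/|\bar z|$ shows that $z\in C(y)$ implies $z_0\ge(1-2\alpha)|\bar z|$. The sets $\Omega(y)$ are translates of one another and $\omega$ is 2-Lipschitz, which gives the Lipschitz bound.

(ii) Put $\Delta=\psi(x)-\psi(y)$. If $|\Delta|\ge1$, then $\alpha\psi(x)\in\Omega(y)$. The quadratic $Q_{T(x)d}$ vanishes at this point, so $\sigma_y(T(x)d)\ge0$.

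Let $|\Delta|<1$, and let $d$ be any vector. For $\xi\in\Omega(y)$ put
$$a=\alpha\,\frac{\xi-\alpha\psi(x)}{|\xi-\alpha\psi(x)|^2},$$
with $a=0$ for $\xi=\infty$. Then
$$\frac{Q_{T(x)d}(\xi)}{1+|\xi|^2}=\frac{|\xi-\alpha\psi(x)|^2}{1+|\xi|^2}\,\big(\langle F(x),d\rangle+\langle G(x)d,a\rangle\big), \tag{6}$$
and the first factor on the right is positive. The condition $\xi\in\Omega(y)$ becomes
$$(1-|\Delta|^2)|a|^2-2\langle a,\Delta\rangle\le1.$$
This is the ball with centre $\Delta/(1-|\Delta|^2)$ and radius $1/(1-|\Delta|^2)$. By (5) and (6), $\sigma_y(T(x)d)\ge0$ if and only if
$$\langle F(x),d\rangle+\frac{|G(x)d|+\langle\Delta,G(x)d\rangle}{1-|\Delta|^2}\ge0. \tag{7}$$

In particular, $\sigma_y(T(y)d)\ge0$ if and only if $E(y,d)\ge0$. The numerator in (7) is nonnegative, so the conclusion of (4) implies (7). Now use (1).

(iii) Apply (6) at the point $y$, where $\Delta=0$ and $|a|\le1$. With $R=|\xi-\alpha\psi(y)|\ge\alpha$, the positive factor is at least $R^2/(1+(R+1)^2)\ge\alpha^2/5$. Thus $E(y,d)<0$ implies $\sigma_y(T(y)d)\le\alpha^2E(y,d)/5$. □

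## 3 Complexity of (GVEP) with pseudomonotonicity

**Theorem 2.** *There is an absolute constant $c$ with the following property. For every $n\ge2$, with $N=2n+2$, there is an explicit 1-Lipschitz moving cone $C_n:[0,1]^N\rightrightarrows\mathbb R^{10}$ satisfying*
$$\mathcal L(0)\subset C_n(y)\subset\mathcal L(1/n)\quad\text{for all }y,$$
*for which (a) and (b) hold. Here $\mathcal T_n$ is the class of operators $T:[0,1]^N\to L(\mathbb R^N,\mathbb R^{10})$ that are bounded by one, 1-Lipschitz, and $C_y$-pseudomonotone for $C=C_n$.*

(a) *Suppose that a randomized algorithm knows $C_n$, has access to $T$ through evaluations, and for every $T\in\mathcal T_n$ returns an $n^{-c}$-solution of (GVEP 1) with probability at least $1/2$. Then it makes $\Omega(2^n)$ evaluations in the worst case.*

(b) *Finding an $n^{-c}$-solution of (GVEP 1) is PPAD-hard, when $T$ is promised to lie in $\mathcal T_n$ and is given by a procedure that evaluates it exactly at rational points in polynomial time.*

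*Proof.* Fix an instance of END-OF-A-LINE, and let $h$ be given by Lemma 2. Until the last step we work on the box
$$K=X\times X\times[-1,n+1]^2,\qquad X=[-1,1]^n.$$
Its points are written $(p,\theta)$, with $p=(p^1,p^2)$ and $\theta=(\theta_1,\theta_2)$. We call $(p^j,\theta_j)$ the *$j$-th block*. Put
$$\tau=10^{-3},\qquad M=5n,\qquad\delta=\frac1{200Mn^2},\qquad\mu=\frac1{4Mn^2}.$$
There are six steps.

**(i) Transfer of $h$ to the cube.** For $v\in X$ let
$$r(v)=\sum_{u\in V}\Big(1-\frac{|v-u|^2}{n\delta^2}\Big)_+^2.$$
The terms have disjoint supports. If $r(v)>0$, there is a unique $u(v)\in V$ with $|v-u(v)|<\sqrt n\,\delta$. We call it the *label* of $v$. Every expression below that contains $u(v)$ has a factor vanishing at $r(v)=0$, so any label may be used at such points. Define
$$\pi(v)=(r(v)-3\tau)_+\,u(v)\in Y.$$

Fix, independently of $n$, a continuous piecewise linear function $\iota:[0,1]\to[0,1]$, with rational nodes and values, such that
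$$|(1-\iota(a)^2)^2-a|\le\tau\quad\text{for all }a\in[0,1].$$
Define $J:Y\to X$ by
$$J(au)=[a/\tau]\,(1-\delta\iota(a))\,u.$$
By (2), $J$ is Lipschitz for $\|\cdot\|$ with an absolute constant. If $a\ge\tau$, then $r(J(au))=(1-\iota(a)^2)^2$. If $a<\tau$, then $r(J(au))$ lies between zero and that value. In both cases $|r(J(au))-a|\le\tau$, and hence
$$\|\pi(J(z))-z\|\le4\tau\quad\text{for all }z\in Y. \tag{8}$$
Let $\pi$ and $J$ act on each factor separately, and put
$$g=J\circ h\circ\pi:X^2\to X^2.$$

**(ii) The data for Lemma 3.** For $v\in X$, $t\in[-1,n+1]$ and $1\le i\le n$, define
$$w_i(t)=-1+(n+1)[3(t-i)+2],\qquad b(t)=2(t-n)_+-2(-t)_+,$$
$$A(v)=[r(v)/\tau-1],\qquad W(v,t)=A(v)\,\big(w_i(t)u_i(v)\big)_{i=1}^n,$$
$$\beta(v,t)=r(v)\sum_{i=1}^n\big((i-t)(t-i+1)\big)_+^2\,u_i(v).$$
The weight $w_i$ equals $-1$ for $t\le i-2/3$ and equals $n$ for $t\ge i-1/3$. While it changes, the sign of $\beta$ displays the $i$-th bit of the label. Note that $|W|\le n^{3/2}$ and $|b|\le2$.

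For $x=(p,\theta)$ put
$$\phi(x)=\big(r(p^j),\ \theta_j,\ \beta(p^j,\theta_j)\big)_{j=1,2}\in\mathbb R^6.$$
This map has a Lipschitz derivative $D\phi$. Write directions as $d=(d_p,d_\theta)$, and define vectors $R_1(x),R_2(x)$ by
$$\langle R_j(x),d\rangle=M\langle W(p^j,\theta_j),d_p^j\rangle+d_{\theta,j}.$$

The formulas and Lemma 2(i) allow us to choose an integer $\Lambda$, polynomial in $n$ and independent of the instance, with two properties.

(A) The maps $\phi$, $D\phi$ and $\pi$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, and $\operatorname{diam}K\le\Lambda$.

(B) If the two labels are held fixed, then each of $g(p)$, $R_j(x)$ and $b(\theta_j)R_j(x)$ is a $\Lambda$-Lipschitz function of $(r(p^1),\theta_1,r(p^2),\theta_2)$.

Put $\zeta=\mu\tau^2/(2\Lambda^3)$ and $H=14\Lambda^2/\zeta$, and define
$$F(x)=(p-g(p),0)+\sum_{j=1}^2b(\theta_j)R_j(x),$$
$$G(x)d=\big(\zeta D\phi(x)d,\ \langle R_1(x),d\rangle,\ \langle R_2(x),d\rangle\big)\in\mathbb R^8,$$
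$$\psi(x)=(H\phi(x),0,0)\in\mathbb R^8.$$
Apply Lemma 3 with $k=8$ and $\alpha=1/(2(n+2)H\Lambda)$. This gives $T$ and $C$ with ten criteria. The cone $C$ does not depend on the instance.

To verify (4), fix $x=(p,\theta)$ and $y=(p',\theta')$ with $|\psi(x)-\psi(y)|<1$. Put
$$d=x-y,\qquad\eta=|\phi(x)-\phi(y)|,\qquad E^+=E(x,d)+\langle\psi(x)-\psi(y),G(x)d\rangle.$$
Then $H\eta<1$, and
$$|d_\theta|\le\eta,\qquad\Lambda^2\eta<10^{-6},\qquad\zeta\Lambda^3<10^{-6}. \tag{9}$$
By (A), $|D\phi(x)d-(\phi(x)-\phi(y))|\le\Lambda|d|^2$. Therefore
$$\langle\psi(x)-\psi(y),G(x)d\rangle\ge14\Lambda^2\eta^2-\zeta\Lambda|d|^2. \tag{10}$$

Call block $j$ *split* if $r(p^j)>0$, $r(p'^j)>0$ and $u(p^j)\ne u(p'^j)$.

**(iii) Condition (4) holds if no block is split.** In this case the same labels can be used at $x$ and at $y$. By (A) and (B),
$$\langle F(x)-F(y),d\rangle\ge|d_p|^2-3\Lambda\eta|d|,$$
$$|G(x)d|-|G(y)d|\ge-\zeta\Lambda|d|^2-2\Lambda\eta|d|.$$
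Add (10), and use (9) and $|d_p|^2\ge|d|^2-\eta^2$. This gives
$$E^+-E(y,d)\ge\tfrac12|d|^2-5\Lambda\eta|d|+13\Lambda^2\eta^2\ge0.$$

**(iv) Condition (4) holds if some block is split.** Now $|d_p|\ge2-2\sqrt n\,\delta\ge1$. For a split block $j$, with labels $u$ at $x$ and $u'$ at $y$, put
$$\kappa_j=\sum_{i:\,u_i\ne u_i'}w_i(\theta_j'),\qquad\ell_j=2MA(p'^j)\kappa_j.$$
For a block that is not split, put $\ell_j=0$. We claim that in both cases
$$|\langle R_j(x),d\rangle-\ell_j|\le\tfrac1{50},\qquad|\langle R_j(y),d\rangle+\ell_j|\le\tfrac1{50}. \tag{11}$$

Let block $j$ be split. We make three replacements.

- In $R_j(x)$, keep the label $u$ but use the values of $r$ and $\theta_j$ at $y$. By (B), the error is at most $\Lambda^2\eta$.
- Replace $d_p^j$ by $u-u'$. The error is at most $Mn^{3/2}\cdot2\sqrt n\,\delta=1/100$.
- Drop $d_{\theta,j}$. The error is at most $\eta$.

The result is exactly $\ell_j$. The last two replacements turn $\langle R_j(y),d\rangle$ into $-\ell_j$. By (9), this proves (11) for a split block.

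If block $j$ is not split, there are two possibilities. Either both points have the same label, and then $|d_p^j|\le2\sqrt n\,\delta$. Or $r$ vanishes at one of the points, and then $r<\tau$ and $A=0$ at both. Each possibility gives (11).

Next we show that
$$b(\theta_j)\ell_j\ge0,\qquad b(\theta_j')\ell_j\ge0. \tag{12}$$
If either value of $b$ is positive, then $\theta_j'>n-1/3$, and every $w_i(\theta_j')$ equals $n$. If either is negative, then $\theta_j'<1/3$, and every $w_i(\theta_j')$ equals $-1$. This proves (12).

Write $\ell=(\ell_1,\ell_2)$. From (9)–(12) and $|b|\le2$ we obtain
$$E^+\ge\langle p-g(p),d_p\rangle+|\ell|-\tfrac15, \tag{13}$$
$$E(y,d)\le\langle p'-g(p'),d_p\rangle+|\ell|+\tfrac15. \tag{14}$$

Suppose first that, in every split block, $r\le3\tau$ at both points. Then $\pi$ vanishes in these blocks whatever the labels are, so (B) gives $|g(p)-g(p')|\le\Lambda\eta$. Subtracting (14) from (13) yields
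$$E^+-E(y,d)\ge|d_p|^2-\Lambda^2\eta-\tfrac25>0.$$

Otherwise, some split block $j$ has $r>3\tau$ at one of the points. Then $r(p'^j)>2\tau$ and $A(p'^j)=1$. Let $i$ be any index at which its two labels differ, and suppose that $\theta_j'\in(i-2/3,\,i-1/3)$. Then $\theta_j\in(i-1,i)$, so $\beta(p^j,\theta_j)$ and $\beta(p'^j,\theta_j')$ have opposite signs. Hence
$$\eta\ge|\beta(p'^j,\theta_j')|\ge2\tau(2/9)^2>10^{-5},$$
contrary to (9).

It follows that every term of $\kappa_j$ equals $-1$ or $n$. There are between one and $n$ terms, so $|\kappa_j|\ge1$ and $|\ell|\ge2M=10n$. Since $p$, $p'$ and $g(p)$ lie in $[-1,1]^{2n}$, we also have $\langle p-g(p),d_p\rangle\ge-8n$. Now (13) gives $E^+>0$.

Thus (4) holds in all cases, and $T$ is $C_y$-pseudomonotone by Lemma 3(ii).

**(v) Approximate solutions solve the instance.** Let $\varepsilon_0=\alpha^2\zeta\Lambda/5$, and let $y=(p,\theta)$ be an $\varepsilon_0$-solution of (GVEP 1). By Lemma 3(iii),
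$$E(y,d)\ge-\zeta\Lambda\quad\text{whenever }y+d\in K. \tag{15}$$
Take $d_p=\mu(g(p)-p)$, and put $m_j=M\langle W(p^j,\theta_j),d_p^j\rangle$. Then $|m_j|\le2Mn^2\mu=1/2$. Choose $d_\theta$ as follows.

- If $-1/2\le\theta_j\le n+1/2$, let $d_{\theta,j}=-m_j$. Then $\langle R_j(y),d\rangle=0$.
- Otherwise $|b(\theta_j)|>1$, and we let $d_{\theta,j}=-\frac12\operatorname{sign}b(\theta_j)$. Then $b(\theta_j)\langle R_j(y),d\rangle\le0$.

With these choices $y+d\in K$ and $|d|\le1$. In both cases,
$$b(\theta_j)\langle R_j(y),d\rangle+|\langle R_j(y),d\rangle|\le0.$$
Therefore $E(y,d)\le-\mu|g(p)-p|^2+\zeta\Lambda$. Together with (15), this gives
$$|g(p)-p|^2\le2\zeta\Lambda/\mu=\tau^2/\Lambda^2.$$
Put $z=\pi(p)$. By (A) and (8),
$$\|z-h(z)\|\le\|\pi(p)-\pi(g(p))\|+\|\pi(J(h(z)))-h(z)\|\le5\tau=\tfrac1{200}.$$
Lemma 2(iii) now produces a solution of the instance.

**(vi) Normalization and conclusion.** Pull $T$ and $C$ back to $[0,1]^N$ by the coordinatewise affine bijection onto $K$, composing each value of $T$ with its linear part. This preserves pseudomonotonicity and $\varepsilon$-solutions. The linear part has norm $n+2$. By Lemma 3(i) and the choice of $\alpha$, the resulting cone $C_n$ is 1-Lipschitz and lies between $\mathcal L(0)$ and $\mathcal L(1/n)$.

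The norms and Lipschitz constants of $F$, $G$ and $\psi$ are bounded by a polynomial in $n$, uniformly over all instances. The same is therefore true of $T$. Dividing $T$ by a suitable fixed power of $n$ places it in $\mathcal T_n$. Since $1/\varepsilon_0$ is also polynomially bounded, there is an absolute $c$ such that step (v) applies to every $n^{-c}$-solution of the normalized problem.

One evaluation of $T$ needs one evaluation of $h$, and hence a bounded number of queries. So does the final decoding. Lemma 1 now gives (a). All remaining functions in the construction are piecewise polynomial with rational coefficients, and labels are found by taking signs. Thus the reduction, the evaluation of $T$ and the decoding run in polynomial time, which gives (b). □

**Corollary 1.** *With a larger constant $c$, Theorem 2 also holds for (GVEP 2).*

*Proof.* Let $T\in\mathcal T_n$, and let $y$ be an $\varepsilon$-solution of (GVEP 2), where $0<\varepsilon\le1$. Given $x$, test the definition at $x'=y+\sqrt\varepsilon\,(x-y)$. This gives $\sigma_y(T(x')(x-y))\ge-\sqrt\varepsilon$. Replacing $T(x')$ by $T(y)$ changes the left side by at most $\sqrt{2\varepsilon}\,N$. So $y$ is a $(1+\sqrt2N)\sqrt\varepsilon$-solution of (GVEP 1). □

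**Remark 1.** The exponent in Theorem 2(a) is optimal up to a logarithmic factor. For $T\in\mathcal T_n$, the function $y\mapsto\min_x\sigma_y(T(y)(x-y))$ is $O(\sqrt N)$-Lipschitz and vanishes at a solution. Hence a grid search finds an $n^{-c}$-solution of (GVEP 1) with $2^{O(n\log n)}$ evaluations.

**Remark 2.** Appending zero coordinates to $G$ and $\psi$ gives the theorem for every fixed $m\ge10$. We have not optimized $c$. No claim is made for fewer than ten criteria, for a constant cone, or for an accuracy independent of the dimension.

## 4 Complexity of (GVEP) with monotonicity or scalarization

For comparison, we record what the usual scalarization argument gives for the same cones.

**Theorem 3.** *Let $C=C_n$ and $N=2n+2$. Let $T:[0,1]^N\to L(\mathbb R^N,\mathbb R^{10})$ be bounded by one, 1-Lipschitz, and computable in polynomial time at rational points. Assume one of the following:*

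(i) *a rational vector $s\in\bigcap_yB(y)$ is given for which the scalar operator $s\circ T$ is pseudomonotone;*

(ii) *$T$ is $C_y$-monotone.*

*Then an $\varepsilon$-solution of (GVEP 1) can be found in time polynomial in $N$, the input length and $\log(1/\varepsilon)$.*

*Proof.* Every $B(y)$ contains $e$. Under (ii) the operator $e\circ T$ is monotone, so (ii) is a special case of (i).

Assume (i), and put $F=s\circ T$. The scalar variational inequality for $F$ has a solution $y^*$, because $F$ is continuous and the cube is compact and convex. Pseudomonotonicity gives $\langle F(x),x-y^*\rangle\ge0$ for all $x$. Theorem 1 therefore yields a point $y$ with
$$\sigma_y(T(y)(x-y))\ge\langle F(y),x-y\rangle\ge-\varepsilon\quad\text{for all }x.\qquad\square$$

**Remark 3.** Condition (i) is the pseudomonotonicity hypothesis of [4, Theorem 4], while the operators in $\mathcal T_n$ satisfy the hypotheses of [4, Theorem 3]. So, on the same cube and with the same moving cone, these two existence theorems have different computational content. With $s$ given, the solutions supplied by the former can be approximated in polynomial time. Approximating those supplied by the latter is PPAD-hard.
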